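\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Information Spreading in Dynamic Networks\\ with One-Token Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much storage a token-forwarding algorithm needs in order to
deliver $k$ tokens quickly to all nodes of an $n$-node dynamic network
that is connected in every round. A node broadcasts one token per round
and may keep at most $B$ tokens for forwarding. It can reread its own
initial tokens, and the tokens it receives are recorded on a write-only
output.

Our main result is that $B=1$ suffices when the sequence of networks is
known in advance. There is always a centralized schedule of
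$(n+k)\polylog n$ rounds with one-token buffers, and it can be found in
expected polynomial time. This is optimal in the worst case up to the
polylogarithmic factor, whose exponent is large. The offline algorithm
of Dutta, Pandurangan, Rajaraman, and Sun takes $O(n\sqrt{k\log n})$
rounds for $k\le n$, and stores all $k$ tokens at some nodes. We also
show that small buffers make substantial knowledge of the future
necessary. If each node starts with its own token, an algorithm that has
buffers of size $n^{o(1)}$ and sees $n^{o(1)}$ rounds ahead needs
$n^{2-o(1)}$ rounds against an adversary that observes the buffers.
\end{abstract}

\section{Introduction}
Links in mobile and overlay networks come and go. Kuhn, Lynch, and
Oshman~\cite{klo} model such a network by a fixed set of $n$ nodes whose
communication graph is connected in each round and is otherwise
arbitrary. A basic task in this model is $k$-gossip, in which $k$ tokens
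have to reach every node. The simplest algorithms for it are
\emph{token-forwarding} algorithms, which store, copy, and broadcast
tokens but never combine them.

Flooding the tokens one by one takes $nk$ rounds. Dutta, Pandurangan,
Rajaraman, and Sun~\cite{dprs} proved that this is nearly optimal online,
against a strong adversary. They also showed that $O(n\sqrt{k\log n})$
rounds suffice offline, when all the graphs are known in advance. Their
schedule gathers all $k$ tokens at a few nodes and floods from there. It
is built in an \emph{evolution graph}, where storage at a node is
represented by a buffer edge of infinite capacity.

What happens when the buffer edges have finite capacity? In a static
network a source can pipeline its tokens down a spanning tree, and no
other node has to hold more than one token at a time. In a dynamic
network storage looks more important, since a token may wait a long time
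for the link it needs. If it waits at a cut vertex with a one-token
buffer, no other token can pass. One might therefore expect a polynomial
trade-off between time and buffer size. We show that offline there is
none.

\subsection{Our results}
We allow each node to hold $B$ tokens for forwarding. As in work on
network coding with finite memory~\cite{hm}, we do not charge for a
node's own input or for its record of what it has received. We also do
not charge for the schedule. Our main result is the following.
\begin{itemize}
\item In the offline model, $k$-gossip can be solved with $B=1$ in
$O((n+k)\log^{93} n)$ rounds, on every sequence of connected graphs and
from every initial distribution. The schedule can be computed in
expected polynomial time (Theorem~\ref{thm:main}).
\end{itemize}
In this schedule a node listens to at most one neighbor per round, and
simply replaces its token by that neighbor's. A static path with all
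tokens at one end needs $\Omega(n+k)$ rounds. So the result also answers,
up to a polylogarithmic factor, the question in~\cite{dprs} about tight
offline bounds. We have not tried to reduce the exponent, and the
improvement over~\cite{dprs} is only asymptotic.

The schedule is planned far in advance. Our second result shows that
with small buffers a short view of the future is not enough.
\begin{itemize}
\item Suppose the tokens start at $k$ distinct nodes. An algorithm with
buffer size $B\le n$ that sees the next $\Lambda\le n$ graphs needs
$nk/2^{O(\sqrt{\log n\cdot\log(2B\Lambda)})}$ rounds against an adversary
that observes the buffers. This holds for centralized randomized
algorithms, and even if every graph is a path
(Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}
In static networks $k$-gossip takes $O(n+k)$ rounds~\cite{topkis}. For
online token forwarding in dynamic networks, the lower bound of
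$\Omega(n\log k)$ in~\cite{klo} was raised to $\Omega(nk/\log n)$
in~\cite{dprs}. Haeupler and Kuhn~\cite{hk} state extensions to messages
of several tokens and to interval-connected networks. A bound for
messages of $B$ tokens applies to buffers of size $B$ when the algorithm
sees no graph in advance. Our lower bound allows lookahead, and its proof
does not use theirs. From~\cite{dprs,hk} we take the idea of measuring
progress on a random set of node-token pairs.

For offline forwarding by local broadcast, the best published bound we
know of is that of~\cite{dprs}. The later version of that
paper~\cite{dprsv} obtains $O((n+k)\log^2 n)$ rounds when a node may send
different tokens to different neighbors. Augustine et al.~\cite{aalpr}
study oblivious adversaries. Emdin, Guerraoui, and Paramonov~\cite{egp}
determine the centralized broadcast time of every static graph, by
routing, within a logarithmic factor. None of these works restricts the
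buffers.

The work closest to our question is by Haeupler and
M\'edard~\cite{hm}. They show that random linear network coding finishes
in $O(n+k)$ rounds with one active packet per node. Their packet is a
linear combination of many tokens, so an arrival need not evict anything.
A forwarding algorithm has to choose which token to keep.

Our problem is also related to temporal exploration, where a single
agent, which cannot be copied, must visit every node. This can take
$\Theta(n^2)$ rounds~\cite{ehk}. Meintrup~\cite{meintrup} recently gave a
near-linear bound for bounded degree, using a dyadic arrangement of time
intervals that resembles our recursion. We have to handle arbitrary
degrees, and up to $n$ tokens that compete for the same buffers.

Several of our tools have earlier sources.
Inequality~\eqref{eq:negcor} is a simple case of a correlation inequality
for the exclusion process~\cite[Chapter VIII]{liggett}.
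Lemma~\ref{lem:sample} is a weak form of a sampling theorem of
Censor-Hillel, Ghaffari, and Kuhn~\cite{cgk}, and we use their connector
argument. Rao and Zhou~\cite{rz} used random subgraphs of a
well-connected graph to route without congestion. The sliding procedure
in Section~\ref{sec:phases} is a constructive relative of the gathering
lemma of~\cite{dprs}, and a similar device is used to disperse robots
in~\cite{kms}. All proofs below are self-contained.

\section{Model and problem statement}
We define here the problem, the buffer restriction, and the two models
of knowledge. Logarithms are to base $2$, and $n$ is larger than a
suitable absolute constant.

\smallskip
\noindent\textsl{The $k$-gossip problem.} There are $k$ tokens and a set
$V$ of $n$ nodes. Each node has a read-only \emph{input}, which is a set
of tokens, and each token is in some input. In round $t$ the nodes are
joined by a connected undirected graph $G_t$. A token is \emph{delivered}
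to $v$ if it is in the input of $v$ or $v$ has received it. Every token
must be delivered to every node.

\smallskip
\noindent\textsl{Token forwarding with buffer size $B$.} Each node has a
buffer of at most $B$ tokens, initially empty. In each round it
broadcasts at most one token from its buffer to all its neighbors. It
then chooses its new buffer from its old buffer, its input, and the
tokens it has just received. There is no restriction on control
information.

\smallskip
\noindent\textsl{The online model with lookahead $\Lambda\ge1$.} At the
start of round $t$, a centralized and possibly randomized algorithm knows
$G_1,\dots,G_{t+\Lambda-1}$. When the adversary fixes a graph, it sees the
current buffers but no future coin tosses.

\smallskip
\noindent\textsl{The offline model.} The algorithm is given the initial
distribution and the whole sequence $\langle G_t\rangle$. It outputs a
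schedule that prescribes the action of each node in each round.

\section{Lower bound for online algorithms with small buffers}
In this section each token starts at exactly one node, no node starts
with more than one token, and $1\le B,\Lambda\le n$. Put
\[
b=(2\Lambda+1)(B+1),\qquad d=12\Lambda b,\qquad
h=3+\Big\lfloor\sqrt{\log n/\log d}\Big\rfloor .
\]

\noindent\emph{Adversary:} Time is divided into \emph{epochs} of
$\Lambda$ rounds. Throughout epoch $e$ the network is a path $\Pi_e$. The
adversary fixes $\Pi_1$ at the outset and $\Pi_{e+1}$ at the start of
epoch $e$, which is early enough for lookahead $\Lambda$.

Let $I_0(v)$ be the input of $v$. For $e\ge1$, let $I_e(v)$ consist of
the tokens that, at the start of epoch $e$, are in the buffer or input of
a node within distance $\Lambda$ of $v$ on $\Pi_e$. Then
$|I_e(v)|\le b$. The set $I_e(v)$ contains the input of $v$, all that $v$
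receives in epoch $e$, and the buffer of $v$ at the start of epoch $e+1$.
Hence
\begin{equation}\label{eq:cone}
I_{e+1}(v)\subseteq\bigcup\{I_e(u): u\text{ is within distance }\Lambda
\text{ of }v\text{ on }\Pi_{e+1}\}.
\end{equation}
The adversary knows all the sets $I_e(u)$ when it chooses $\Pi_{e+1}$.

It also fixes a set $M$ of node-token pairs, given by
Lemma~\ref{lem:marks}. A token $\tau$ is \emph{pending} at $v$ after
epoch $e$ if $(v,\tau)\in M$ and
$\tau\notin I_0(v)\cup\dots\cup I_e(v)$. Such a token has not been
delivered to $v$. Say that $u$ \emph{threatens} $v$ if $I_e(u)$ contains
a token pending at $v$. A sequence of distinct nodes is \emph{safe} if no
node threatens one that is at most $\Lambda$ positions away. The
adversary partitions $V$ into as few safe sequences as possible and
concatenates them to form $\Pi_{e+1}$.

\begin{lemma}\label{lem:marks}
There is a set $M$ of at least $kn^{1-2/h}/4$ pairs $(v,\tau)$, each with
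$\tau\notin I_0(v)$, that contains no product of $h$ nodes and $h$
tokens.
\end{lemma}
\begin{proof}
Take each of the $(n-1)k$ possible pairs independently with probability
$n^{-2/h}$. The expected number of products is at most
$\binom nh^2n^{-2h}\le1/36$. By Chebyshev's inequality, $|M|$ is at least
half its mean with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:safe}
Every set $S$ of at least $hd^h$ nodes contains a safe sequence of at
least $|S|/(4d^h)$ nodes.
\end{lemma}
\begin{proof}
Let $S_0=S$. Suppose that for some $u\in S_i$, a token
$\tau_{i+1}\in I_e(u)$ is pending at more than $|S_i|/d$ nodes of $S_i$.
Then let $S_{i+1}$ be the set of those nodes. The tokens
$\tau_1,\dots,\tau_i$ are pending at $u$, so they differ from
$\tau_{i+1}$. After $h$ steps we would have $h$ tokens all pending at the
same $h$ nodes, contrary to the choice of $M$.

The process therefore stops at a set $S'$ of size $s\ge|S|/d^h$, in which
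each node threatens at most $bs/d$ nodes of $S'$. At least $s/2$ nodes of
$S'$ are threatened by at most $2bs/d$ nodes of $S'$. Build a safe
sequence greedily from these. Its last $\Lambda$ members exclude at most
$3\Lambda bs/d=s/4$ candidates, so it can be extended as long as it has
fewer than $s/4$ members.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose the $k$ tokens start at $k$ distinct nodes, one copy each, and
$1\le B,\Lambda\le n$. Against the adversary above, every execution of a
token-forwarding algorithm with buffer size $B$ and lookahead $\Lambda$
needs $nk/2^{O(\sqrt{\log n\cdot\log(2B\Lambda)})}$ rounds to solve
$k$-gossip.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:safe} repeatedly, and treat the last fewer than
$hd^h$ nodes as singletons. This shows that $\Pi_{e+1}$ consists of at
most $\sigma=O((h+\log n)d^h)$ safe sequences. By~\eqref{eq:cone}, a node
can lose pending tokens in epoch $e+1$ only if it is among the first or
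last $\Lambda$ nodes of its sequence, and it then loses at most $b$. So
the number of epochs begun, and hence of rounds, is at least
\[
\frac{|M|}{2\Lambda b\sigma}
=\Omega\!\left(\frac{nk}{n^{2/h}\,d^{h+1}(h+\log n)}\right).
\]
Since $\log d=O(\log(2B\Lambda))=O(\log n)$, the denominator is
$2^{O(\sqrt{\log n\cdot\log(2B\Lambda)})}$.
\end{proof}

\section{Near-linear time offline algorithm with one-token buffers}
We now take $B=1$. A \emph{copy schedule} is a sequence of maps
$\mu_t:V\to V$ in which $\mu_t(x)$ is $x$ or a neighbor of $x$ in $G_t$.
In round $t$ every node broadcasts its buffer, and $x$ takes over the
contents of the buffer of $\mu_t(x)$. We construct a random copy schedule
of $n\polylog n$ rounds that brings the initial contents of any given
buffer to any given node with probability $1/\polylog n$. Repeating it
solves $k$-gossip.

The main difficulty is congestion. In a static network one can remove
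congestion by running a schedule more slowly, but here the edges do not
wait. Section~\ref{sec:stir} removes small vertex cuts by keeping the
buffer contents in random motion. Section~\ref{sec:delete} shows that the
resulting network stays connected while successive groups of tokens
reserve parts of it. Sections~\ref{sec:phases} and~\ref{sec:alg} then
build the schedule backwards in time.

Throughout, we set
\[
\lambda=\lceil\log n\rceil,\qquad p=\frac1{100\lambda},\qquad
r=\Big(\frac{240\lambda}{p}\Big)^2=O(\lambda^4),\qquad
R=\frac{5760\lambda}{p}=O(\lambda^2).
\]
A \emph{$q$-random} set contains each element independently with
probability $q$. A graph on $n>r$ vertices is \emph{$r$-connected} if it
stays connected after any set of fewer than $r$ vertices is deleted. We
write CDS for connected dominating set.

\subsection{Removing small cuts by stirring}\label{sec:stir}
Think of the buffers as $n$ movable \emph{slots}, one at each node. Slot
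$u$ starts at node $u$. Fix a rooted spanning tree of every $G_t$. The
\emph{stirring process} makes each round \emph{quiet} with probability
$1/2$, and then no slot moves. Otherwise it picks a random parity, and
every non-leaf node whose depth has that parity picks a uniformly random
child. The picked edges form a matching. On each of them, a fair
\emph{swap coin} decides whether the two slots exchange places, with
their contents. All these choices are independent. Two slots are in
\emph{contact} in round $t$ if the round is quiet and their nodes are
adjacent in $G_t$.

Let $L=2^{14}r^6$ and $\alpha=1/(4rL)$.

\begin{lemma}\label{lem:contact}
Partition the slots into $X,Y,Z$, with $X,Y$ nonempty and $|Z|<r$. From
any placement of the slots, with probability at least $\alpha^2/4$ a slot
of $X$ is in contact with a slot of $Y$ during the next $L$ rounds.
\end{lemma}
\begin{proof}
Let $f(x)$ be $1$, $-1$, or $0$ according as node $x$ currently has a
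slot of $X$, $Y$, or $Z$. Let $\E'$ denote expectation over the swap
coins, with all other choices fixed, and put $m(x)=\E'f(x)$. Picking an
edge replaces the values of $m$ at its two ends by their average. At all
times,
\begin{equation}\label{eq:negcor}
\E'[f(x)f(y)]\le m(x)m(y)\qquad\text{for all }x\ne y.
\end{equation}
Indeed, equality holds initially. Consider the picked edges one at a
time. For the pair formed by the edge, the left side is unchanged and the
right side does not decrease. For a pair that shares one node with the
edge, the new inequality is the average of two old ones.

Call round $t$ \emph{useful} if at its start $G_t$ has an edge $xy$ with
$m(x)\ge\alpha$ and $m(y)\le-\alpha$. The first useful round is quiet
with probability $1/2$. By~\eqref{eq:negcor}, we then have $f(x)f(y)=-1$
with probability at least $\alpha^2$. It thus suffices to show that one
of the $L$ rounds is useful with probability at least $1/2$.

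Let $\Delta=\sum_x(1-|m(x)|)$, which starts at $|Z|\le r-1$. Call $x$
\emph{weak} if $|m(x)|\le1/2$. While $\Delta\le r$ there are at most $2r$
weak nodes. Averaging on $xy$ changes $\Delta$ only if $m(x)$ and $m(y)$
have opposite signs, and then it adds $2\min(|m(x)|,|m(y)|)$. In a round
that is not useful, this is less than $2\alpha$ and one end is weak. Such
a round therefore adds at most $4\alpha r=1/L$ to $\Delta$. By induction,
until the first useful round $\Delta$ has grown by at most $1$, and so
$\Delta\le r$.

Consider any round before the first useful one. Since $\sum_xm(x)$ is
conserved, the total positive part of $m$ has decreased by at most $1/2$,
and so is at least $1/2$. If all nodes with $m>0$ are weak, there are at
most $2r$ of them. Hence in every case $\max m\ge1/(4r)$, and likewise
$\min m\le-1/(4r)$.

By symmetry assume that $m\le0$ at the root. On the tree path from the
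root to a maximum of $m$, let $x_s$ be the first node with $m\ge1/(4r)$.
Let $x_0$ be the last node before it with $m<\alpha$, and write
$x_0,\dots,x_s$ for the subpath. As the round is not useful,
$m(x_0)>-\alpha$. The nodes $x_0,\dots,x_{s-1}$ all have $|m|<1/4$, so
$s\le2r$. One of them, say $x$, therefore has a child whose value differs
from $m(x)$ by at least $\delta=1/(16r^2)$. Every child of $x$ that is
not weak also differs by at least $\delta$, and at most $2r-1$ children
are weak. So a random child differs by at least $\delta$ with probability
at least $1/(2r)$.

Averaging on $xy$ increases $\Psi=\sum_x(1-m(x)^2)$ by
$(m(x)-m(y))^2/2$. Each round before the first useful one thus increases
$\Psi$ in expectation by at least
$\frac14\cdot\frac1{2r}\cdot\frac{\delta^2}2=2^{-12}r^{-5}$. During these
rounds $0\le\Psi\le2\Delta\le2r$. Their expected number among the first
$L$ rounds is therefore at most $2^{13}r^6=L/2$, and Markov's inequality
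completes the proof.
\end{proof}

\begin{lemma}\label{lem:stir}
There is $\ell=O(\lambda^{85})$ such that, from any placement of the
slots, the graph of all contacts in the next $\ell$ rounds is
$r$-connected with probability at least $1-n^{-2}$.
\end{lemma}
\begin{proof}
Fix a set $Z$ of fewer than $r$ slots, and divide time into periods of
$L$ rounds. Suppose that at the start of a period the graph of contacts
so far, with $Z$ deleted, has $c>1$ components. By
Lemma~\ref{lem:contact}, each of them is joined to another during the
period with probability at least $\alpha^2/4$. So each period multiplies
$\E[c-1]$ by at most $1-\alpha^2/8$. After $8(r+3)\lambda/\alpha^2$
periods, $\E[c-1]\le n^{-r-2}$. There are at most $n^r$ sets $Z$, and the
number of rounds is $O(r^3L^3\lambda)=O(\lambda^{85})$.
\end{proof}

Divide time into \emph{blocks} of $\ell$ rounds. We stir block by block,
resampling a block until its contact graph is $r$-connected, and then
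regard the stirring as fixed. In a quiet round each slot may copy the
contents of any slot with which it is in contact. Any such choices,
together with the stirring, form a copy schedule for the original
network.

\subsection{Connectivity under adaptive deletions}\label{sec:delete}
In this subsection $H$ is an $r$-connected graph on $n$ vertices.

\begin{lemma}\label{lem:sample}
For $q\ge p/2$, a $q$-random set is a CDS of $H$ with probability at
least $1-n^{-20}$.
\end{lemma}
\begin{proof}
A superset of a CDS is a CDS. So it suffices to consider the union of a
$(p/4)$-random set and $60\lambda$ further independent \emph{layers},
each $(p/(240\lambda))$-random. All degrees are at least $r$, so the
first set fails to dominate with probability at most $ne^{-pr/4}$.

Let $S$ be a disconnected dominating set and $C$ a component of $H[S]$.
By Menger's theorem there are $r$ internally disjoint paths from a vertex
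of $C$ to a vertex of $S\setminus C$. On each path take the last vertex
$x$ that is in $C$ or adjacent to $C$, and its successor $y$. Then
$x\notin S$, and $y$ is in $S\setminus C$ or adjacent to it. So we obtain
$r$ disjoint sets $\{x,y\}\setminus S$, each of which joins $C$ to
another component. The next layer contains one of them with probability
at least $1-(1-1/r)^r\ge1/2$.

Adding vertices to a dominating set creates no new components. Each layer
thus multiplies the expected number of components beyond the first by at
most $3/4$. Finally, $n(3/4)^{60\lambda}+ne^{-pr/4}\le n^{-20}$.
\end{proof}

The next lemma is what lets us avoid congestion. The vertices deleted in
one step may be arbitrarily correlated. They need only lie in a fresh
random set and have small marginal probabilities.

\begin{lemma}\label{lem:delete}
Consider a random process with steps $j=1,\dots,N$, where $N\le n$. In
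step $j$, a $p$-random set $P_j$ is drawn independently of the past. A
set $D_j\subseteq P_j$ is then chosen so that, given the past and $P_j$,
each vertex is in $D_j$ with probability at most $\eta_j$. The numbers
$\eta_j$ are fixed, and $\sum_j\eta_j\le1/4$. The past may include other
random choices made between steps.

Let $Q$ be $p$-random and independent of the process. With probability at
least $1-n^{-10}$, the set $Q\setminus\bigcup_jD_j$ is a CDS of $H$ with
at least $pn/4$ vertices.
\end{lemma}
\begin{proof}
Let $c(S)$ be the number of components of $H[S]$, with $c(\emptyset)=1$.
Let $\nu(S)$ be the number of vertices not dominated by $S$. Put
\[
\varphi(S)=c(S)-1+n^2\nu(S).
\]
This is an integer between $0$ and $2n^3$, and it is $0$ exactly when $S$
is a CDS. Fix sets $S$ and $P$, and let $D\subseteq P$ be a random set
that contains each vertex with probability at most $\eta$. We claim that
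\begin{equation}\label{eq:step}
\E\,\varphi(S\setminus D)\le\varphi(S)+2\eta\,\varphi(S\setminus P).
\end{equation}

Suppose first that $S\setminus P$ is dominating, so that $\nu=0$ for all
three sets. Assign each vertex of $S$ to a component of $H[S\setminus P]$
that contains it or is adjacent to it. Each resulting class stays
nonempty and connected when vertices of $P$ are deleted. Contract the
classes in $H[S]$ and take a spanning forest. It has
$c(S\setminus P)-c(S)\le\varphi(S\setminus P)$ edges, each an edge of
$H[S]$. Now $c(S\setminus D)-c(S)$ is at most the number of these edges
with an end in $D$. This gives~\eqref{eq:step}.

Suppose next that $\nu(S\setminus P)\ge1$. Deleting $D$ increases $c$ by
at most $n$, and $D$ is nonempty with probability at most $n\eta$. A
vertex that becomes undominated is undominated by $S\setminus P$, and any
fixed vertex of $S$ that dominates it must lie in $D$. So the expected
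increase in $\varphi$ is at most
$n^2\eta+n^2\eta\,\nu(S\setminus P)\le2\eta\,\varphi(S\setminus P)$. This
proves the claim.

Let $F_j(q)=\E\,\varphi(Q_q\setminus(D_1\cup\dots\cup D_j))$, where $Q_q$
is $q$-random and independent of the process. The set $Q_q\setminus P_j$
is $q(1-p)$-random and independent of $D_1,\dots,D_{j-1}$.
So~\eqref{eq:step} gives
\[
F_j(q)\le F_{j-1}(q)+2\eta_jF_{j-1}(q(1-p)).
\]
Unrolling this and using $\sum_j2\eta_j\le1/2$, we get
\[
F_N(p)\le\sum_{i\ge0}\frac{2^{-i}}{i!}F_0\big(p(1-p)^i\big).
\]
For $i\le1/(2p)=50\lambda$ we have $p(1-p)^i\ge p/2$, and
Lemma~\ref{lem:sample} bounds $F_0$ by $2n^{-17}$. The other terms sum to
at most $2n^32^{-50\lambda}$. Thus $Q\setminus\bigcup_jD_j$ is a CDS
except with probability $n^{-16}$.

For the size, put $Y_j=|D_j|/(2pn)$ if $|P_j|\le2pn$, and $Y_j=0$
otherwise. Then $Y_j\in[0,1]$ has conditional mean at most $\eta_j$, so
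$\E\exp(\sum_jY_j)\le\prod_j(1+2\eta_j)\le e^{1/2}$. Hence
$\sum_jY_j\le1/(4p)$ except with probability $e^{1/2-25\lambda}$. By a
Chernoff bound, all $|P_j|\le2pn$ except with probability $ne^{-pn/3}$.
When both hold, $|\bigcup_jD_j|\le n/2$. Then $Q$ has at least $pn/4$
vertices outside this union, except with probability $e^{-pn/16}$.
\end{proof}

\subsection{Merging and routing}\label{sec:phases}
Let $\mu_t$ now denote the copy maps on slots, with $\mu_t$ the identity
in rounds that are not quiet. After round $t$, slot $x$ holds the initial
contents of slot $\mu_1(\mu_2(\cdots\mu_t(x)))$. We picture a
\emph{parcel} that is placed in $x$ at time $t$ and is moved by
$\mu_t,\dots,\mu_1$ in turn. It is \emph{addressed} to the node at which
$x$ sits at time $t$. Parcels that reach the same slot merge and keep all
their addresses. If a parcel addressed to $v$ ends in slot $u$, then the
token initially in the buffer of $u$ is delivered to $v$.

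\emph{Until the end of Lemma~\ref{lem:stage} we follow the parcels, so
time runs backwards.} Each parcel has a color, and is either
\emph{active} or \emph{parked}. We will merge only parcels of the same
color, and we will never move a parked parcel.

\smallskip
\noindent\emph{Phases:} A phase consists of $T$ consecutive blocks, with
contact graphs $H_1,\dots,H_T$. For each edge $xy$ of $H_w$ fix a round
of block $w$ in which this contact occurs. We use two operations in that
round. A \emph{swap} sets $\mu(x)=y$ and $\mu(y)=x$. A \emph{push} from
$x$ to $y$ sets $\mu(x)=y$. By default $\mu(x)=x$.

A \emph{cell} is a pair of a slot and a block. To plan a phase, we first
choose a $(p/12)$-random set of slots, called \emph{ports}. We
\emph{lock} all cells of the ports and of the slots that hold parked
parcels. Several \emph{teams} then take turns, each planning its
operations for the whole phase. Each team owns some ports, no port has
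two owners, and no owned port holds a parked parcel. A team operates only
on its own ports and on cells that were unlocked when its turn began. It
locks every cell it operates on.

\smallskip
\noindent\emph{Tracks and roads:} When a team's turn begins, the swaps
planned so far carry the contents of each slot along a trajectory through
the phase. We call these $n$ trajectories \emph{tracks}. At every moment
they occupy distinct slots. A track is \emph{free} in block $w$ if it
begins the block in an unlocked cell, and it then stays in that slot
throughout the block. A track that is not free spends the block in locked
cells. The tracks at the team's own ports do not move.

The team draws a $p$-random set of tracks, its \emph{road}. Let $Q_w$ be
the set of slots of the road tracks that are free in block $w$. The road
is \emph{good} if each $Q_w$ is a CDS of $H_w$ with at least $pn/4$
slots. A team whose road is not good does nothing.

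\smallskip
\noindent\emph{Routes:} A \emph{route} is a candidate itinerary for the
contents of one of the team's ports $a$. It leaves $a$ in some block. In
each later block $w$ it either stays on its track, or moves from a slot
of $Q_w$ along an edge of $H_w$ onto another track. A swap realizes such
a move. The \emph{footprint} of the route in a block consists of the
tracks on which it begins and ends the block, not counting those at the
team's own ports.

We generate one route from $a$ per block by \emph{sliding}. In block $w$,
take a path $a,x_1,\dots,x_s$ in $H_w$ with all $x_i\in Q_w$, such that
$x_1,\dots,x_{s-1}$ carry routes from $a$ and $x_s$ does not. Advance
each of these routes by one step, and start a new route from $a$ to
$x_1$. If the road is good and $T\le pn/4$, such a path always exists.
The routes from $a$ are on distinct tracks at the end of every block.

\smallskip
\noindent\emph{Merging phases:} In a merging phase $T\le pn/4$, and we
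put $\gamma=1/(12T)$. There is one team for each color being processed.
Its \emph{walkers} are the active parcels of its color that start the
phase at ports, and it owns these ports. A team with a good road runs
Algorithm~\ref{alg:team}. A route is \emph{live} from the block in which
it starts until it is stopped.

\begin{algorithm}[ht]
\caption{The turn of a team in a merging phase}\label{alg:team}
\begin{algorithmic}[1]
\STATE For each walker separately, generate $T$ routes by sliding.
\FOR{$w=1,\dots,T$}
\WHILE{a track $y$ is in the block-$w$ footprints of live routes of two
different walkers}
\STATE Stop all live routes whose block-$w$ footprint contains $y$. Keep
one of them for each walker involved, and drop the rest.
\STATE Cut the kept routes so that they end block $w$ on $y$. They form a
\emph{group}, called a \emph{meeting}.
\ENDWHILE
\ENDFOR
\STATE Make each route that is still live a group by itself.
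\STATE \emph{Open} each group independently with probability $\gamma$.
\STATE Call a route \emph{clean} if its group is open, and no other open
group has a route of the same walker or a route whose footprint meets its
own in some block.
\STATE Send each walker that has a clean route along it by swaps, and
lock the cells of the free tracks in its footprints. The last block of a
meeting is treated as in the next step.
\STATE In a meeting on $y$, among the walkers sent there let the
\emph{host} be the one that begins the block on $y$, if there is one.
Otherwise the host is one whose edge to $y$ occurs first, and it swaps
onto $y$. The others are pushed to $y$.
\STATE At the end of the phase, park each walker that followed a route
from a one-route group.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:merge}
A merging phase defines valid copy maps. It moves no parked parcel and
merges only parcels of the same color. Given the past and the road of a
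team, the following hold.
\begin{enumerate}
\item[(a)] In block $w$ the team locks only slots in which its road
tracks begin the block, each with probability at most $2\gamma$.
\item[(b)] The team parks parcels only in slots in which its road tracks
end the phase, each with probability at most $\gamma$.
\item[(c)] If the road is good and the team has $g$ walkers, it decreases
the number of active parcels by at least $g/96$ in expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
Routes of different walkers that survive block $w$ have disjoint
footprints in that block. So the live routes are on distinct tracks at
the end of each block. It follows that a track $y$ is in the block-$w$
footprints of at most two groups, after cutting. One is the group of the
route that begins the block on $y$. The other is the meeting on $y$ in
block $w$ or, if there is no such meeting, the group of the surviving
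route that ends the block on $y$. This proves (a). At most one one-route
group ends on each track, which proves (b).

A group has at most one route of each walker, so a walker has at most one
clean route. Clean routes of different groups have disjoint footprints by
definition. Routes of the same meeting survived all earlier blocks and
begin the last block in different places, so they share only the meeting
track in that block. Hence the team's operations do not interfere with
one another. The host is in the meeting slot by the end of each round in
which a push occurs, so each push merges a walker with the host.

Until its route ends, a walker that is sent is always in locked cells,
and is never at a port of a later team. Later teams therefore do not
disturb it. All parcels other than the pushed ones are merely permuted,
and no operation touches a parked parcel. This proves the first
assertions.

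For (c), a meeting stops at most two routes of each walker. So at least
$gT/2$ routes belong to groups. The footprints of a route have total size
at most $2T$, and its walker has $T$ routes. Thus at most $3T$ other
groups can prevent it from being clean. Given that its own group is open,
it is clean with probability at least $1-3T\gamma=3/4$. An open one-route
group therefore parks a parcel with probability at least $3/4$. An open
meeting of $s\ge2$ routes removes at least $3s/4-1\ge s/4$ parcels in
expectation. The expected decrease is at least $(gT/2)(\gamma/4)=g/96$.
\end{proof}

\noindent\emph{The routing phase:} This phase has $T=2n$ blocks, and no
parcel is parked during it. If $O$ is the set of ports, we choose
$J=\min(\lfloor|O|/2\rfloor,\lfloor n/12\rfloor)$ disjoint ordered pairs
$(a_j,u_j)$ of ports uniformly at random. Team $j$ owns $a_j$ and $u_j$.

If its road is good, it slides towards $u_j$ as follows. In block $w$ it
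takes a path from $a_j$ to $u_j$ with interior in $Q_w$. It truncates the
path at the first interior slot that carries no route, if there is one,
and slides along the result. A route ends when it reaches $u_j$. The set
of tracks that carry routes never shrinks, and it grows with each
truncation. So at least $n$ routes reach $u_j$. The team picks one of the
first $n$ uniformly at random, realizes it by swaps, and locks the cells
of the free tracks in its footprints.

\begin{lemma}\label{lem:route}
For every set $A$ of slots and every slot $u$, the routing phase moves
the contents of some slot of $A$ to $u$ with probability at least
$(|A|-1)p/(30n)-n^{-8}$.
\end{lemma}
\begin{proof}
Fix a team and a block $w$, and apply Lemma~\ref{lem:delete} to $H_w$.
The ports can be drawn as a $(1/12)$-random subset of a $p$-random set,
so they form a step with $\eta=1/12$. Each earlier team forms a step as
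well. Its set $P_j$ consists of the slots in which its road tracks begin
block $w$, and $D_j$ consists of the slots it locks in that block. The
past determines the bijection between tracks and slots, so $P_j$ is
$p$-random and independent of the past. A track is in the block-$w$
footprints of at most two of that team's routes, so we may take
$\eta_j=2/n$. The total is at most $1/12+(n/12)(2/n)=1/4$.

Let $Q$ be the set of slots in which the road tracks of the fixed team
begin block $w$. Then $Q_w=Q\setminus\bigcup_jD_j$. By a union bound over
teams and blocks, all roads are good except with probability $n^{-8}$.
In that case the contents of each $a_j$ end in $u_j$, since later teams
avoid locked cells.

By symmetry, for $a\ne u$ the pair $(a,u)$ is chosen with probability
$\E J/(n(n-1))\ge p/(30n)$. These events are disjoint for different $a$.
\end{proof}

\subsection{An $(n+k)\polylog n$ round algorithm}\label{sec:alg}
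Let $K_0$ be the largest power of two with $K_0R\lambda\le pn/4$. Then
$K_0=\Theta(n/\lambda^4)$. Algorithm~\ref{alg:stage} creates parcels of
$K_0$ colors. Each time the number of colors doubles, it merges parcels
to make room for more.

\begin{algorithm}[ht]
\caption{One stage of the schedule, planned backwards in time}
\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE Blocks with $r$-connected contact graphs.
\ENSURE Copy maps on the slots.
\STATE Run \textsc{Collect}$(K_0)$, make all parcels active, and run the
routing phase.
\medskip
\STATE \textbf{procedure} \textsc{Collect}$(K)$:
\IF{$K=1$}
\STATE Take a new color, and place an active parcel of this color in
every slot that has no parcel.
\ELSE
\STATE Run \textsc{Collect}$(K/2)$ twice. Then make active the parcels
that these two calls parked.
\ENDIF
\STATE Run $R$ merging phases, each of $KR\lambda$ blocks, for the $K$
colors of this call.
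\STATE Discard any parcel that is still active.
\end{algorithmic}
\end{algorithm}

The calls with a given value of $K$ use $K_0R^2\lambda\le Rpn/4$ blocks
for their own phases. There are at most $\lambda$ values of $K$. A stage
therefore has a fixed length of $O(n\lambda^2)$ blocks, which is
$O(n\lambda^{87})$ rounds.

\begin{lemma}\label{lem:collect}
When a given color is created, a given slot already holds a parcel with
probability at most $1/12$. With probability at least $1-2n^{-3}$, no
parcel is ever discarded.
\end{lemma}
\begin{proof}
At any time the parked parcels come from at most $\lambda$ calls. These
are the current call and at most one finished call for each $K<K_0$. The
list of these calls does not depend on the random choices. The phases of
a call with parameter $K$ have $RK$ teams in all, each with
$\gamma=1/(12KR\lambda)$. So the values of $\gamma$, over all teams of
the listed calls, sum to at most $1/12$. When a color is created all
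existing parcels are parked, and Lemma~\ref{lem:merge}(b) gives the first
claim.

Next fix a team in a merging phase and a block $w$ of that phase. We
apply Lemma~\ref{lem:delete} to $H_w$ with the following steps, in the
order in which they were planned.
\begin{itemize}
\item Each team from an earlier phase of a listed call. Here $P_j$ is the
set of slots in which its road tracks ended that phase, and $D_j$ is the
set of slots in which it parked parcels. By Lemma~\ref{lem:merge}(b),
these $\eta_j$ sum to at most $1/12$.
\item The ports of the current phase, with $\eta=1/12$.
\item Each earlier team of the current phase. Here $P_j$ is the set of
slots in which its road tracks begin block $w$, and $D_j$ is the set of
slots it locks in that block. By Lemma~\ref{lem:merge}(a), these $\eta_j$
sum to at most $2K\gamma\le1/12$.
\end{itemize}
There are at most $\lambda RK_0+1+K_0\le n$ steps. As before, each $P_j$
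is $p$-random and independent of its past. Parked parcels do not move, so
$\bigcup_jD_j$ is exactly the set of slots locked in block $w$ when the
fixed team's turn begins. Hence $Q_w$ is a CDS of size at least $pn/4$,
except with probability $n^{-10}$. There are fewer than $n^3$ pairs of a
team and a block of its phase. So all roads are good except with
probability $n^{-7}$.

Fix a call, and let $N_i\le n$ be the number of active parcels after $i$
of its phases. Each active parcel becomes a walker in the next phase with
probability $p/12$. By Lemma~\ref{lem:merge}(c),
\[
\E N_{i+1}\le(1-p/1152)\,\E N_i+n\cdot n^{-7}.
\]
Thus $\E N_R\le ne^{-5\lambda}+Rn^{-6}\le2n^{-4}$. There are fewer than
$n$ calls, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:stage}
For all nodes $u$ and $v$, a token that is in the buffer of $u$ when the
execution of a stage begins is delivered to $v$ with probability
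$\Omega(\lambda^{-5})$.
\end{lemma}
\begin{proof}
Let $A$ be the set of slots that hold a parcel addressed to $v$ when
\textsc{Collect}$(K_0)$ ends. The stirring is fixed, so the slot at $v$
when a given color is created is fixed. By Lemma~\ref{lem:collect}, it
gets a parcel of that color with probability at least $11/12$. Parcels of
different colors stay in different slots. Hence
\[
\E|A|\ge(11/12-2n^{-3})K_0\ge K_0/2+1.
\]
The routing phase is independent of $A$. By Lemma~\ref{lem:route}, a
parcel addressed to $v$ ends in slot $u$ with probability at least
$K_0p/(60n)-n^{-8}=\Omega(\lambda^{-5})$.
\end{proof}

\begin{theorem}\label{thm:main}
In the offline model, for every sequence of connected graphs on $n$ nodes
and every initial distribution of $k$ tokens, $k$-gossip can be solved by
token forwarding with buffer size $1$ in $O((n+k)\log^{93}n)$ rounds. Such
a schedule can be computed in expected time polynomial in $n$ and $k$.
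\end{theorem}
\begin{proof}
Time now runs forwards again. By treating the tokens in batches of $n$,
we may assume $k\le n$.

We can load the $k$ tokens into distinct buffers in $k$ rounds. Regard
all buffers as empty at first. In each round, pick a token that is not
yet loaded and a node $s$ that has it in its input. Take a shortest path
in the current graph from $s$ to a node with an empty buffer, possibly
$s$ itself. Every other node on the path takes the token of its
predecessor, and $s$ reads the new token from its input. No loaded token
is lost.

Load the tokens and run one stage. Repeat this $C\lambda^6$ times with
fresh randomness, for a large constant $C$. By Lemma~\ref{lem:stage}, a
given token misses a given node in all repetitions with probability at
most $n^{-3}$. So all tokens are delivered to all nodes with probability
at least $1-1/n$. The number of rounds is $O(n\lambda^{93})$.

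Each step of the construction, including the test for $r$-connectivity,
takes polynomial time. We check the schedule by simulation and start
again if it fails.
\end{proof}

\section{Conclusion and open questions}
Offline, restricting every node to a one-token buffer changes the
worst-case complexity of gossip by at most a polylogarithmic factor.
Online, against an adversary that sees the buffers, subpolynomial buffers
and subpolynomial lookahead leave $n$-gossip nearly quadratic.

We do not know the right polylogarithmic factor, or even whether $O(n+k)$
rounds always suffice offline with $B=1$. Most of our exponent comes from
Lemma~\ref{lem:stir}, so a faster way to make the contact graph
$r$-connected would help directly. It is also open how the number of
rounds depends on the lookahead between $n^{o(1)}$ and $n\polylog n$.
Finally, our lower bound uses the adversary's view of the buffers. Can an
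online algorithm with small buffers finish in near-linear time against an
oblivious adversary?

\begin{thebibliography}{99}
\bibitem{aalpr} J.~Augustine, C.~Avin, M.~Liaee, G.~Pandurangan, and
R.~Rajaraman. Information spreading in dynamic networks under oblivious
adversaries. In \emph{DISC}, 2016. arXiv:1607.05645.

\bibitem{cgk} K.~Censor-Hillel, M.~Ghaffari, and F.~Kuhn. A new
perspective on vertex connectivity. In \emph{SODA}, 2014.

\bibitem{dprs} C.~Dutta, G.~Pandurangan, R.~Rajaraman, and Z.~Sun.
Information spreading in dynamic networks. arXiv:1112.0384, 2011.

\bibitem{dprsv} C.~Dutta, G.~Pandurangan, R.~Rajaraman, Z.~Sun, and
E.~Viola. On the complexity of information spreading in dynamic networks.
In \emph{SODA}, 2013.

\bibitem{egp} G.~Emdin, R.~Guerraoui, and A.~Paramonov. On the completion
time of broadcast. arXiv:2611.37489, 2026.

\bibitem{ehk} T.~Erlebach, M.~Hoffmann, and F.~Kammer. On temporal graph
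exploration. \emph{J. Comput. Syst. Sci.}, 119:1--18, 2021.

\bibitem{hk} B.~Haeupler and F.~Kuhn. Lower bounds on information
dissemination in dynamic networks. In \emph{DISC}, 2012. arXiv:1208.6051.

\bibitem{hm} B.~Haeupler and M.~M\'edard. One packet suffices: highly
efficient packetized network coding with finite memory. In \emph{ISIT},
2011. arXiv:1102.3204.

\bibitem{kms} A.~D.~Kshemkalyani, A.~R.~Molla, and G.~Sharma. Efficient
dispersion of mobile robots on dynamic graphs. In \emph{ICDCS}, 2020.

\bibitem{klo} F.~Kuhn, N.~Lynch, and R.~Oshman. Distributed computation
in dynamic networks. In \emph{STOC}, 2010.

\bibitem{liggett} T.~M.~Liggett. \emph{Interacting Particle Systems}.
Springer, 1985.

\bibitem{meintrup} J.~Meintrup. Nearly tight bounds for temporal
exploration. arXiv:2612.34952, 2026.

\bibitem{rz} S.~Rao and S.~Zhou. Edge disjoint paths in moderately
connected graphs. \emph{SIAM J. Comput.}, 39(5), 2010.

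\bibitem{topkis} D.~M.~Topkis. Concurrent broadcast for information
dissemination. \emph{IEEE Trans. Software Eng.}, 11(10), 1985.
\end{thebibliography}

\end{document}
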